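\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\until}[1]{\mathbin{\mathrm{U}^{#1}}}
\newcommand{\ket}[1]{|#1\rangle}
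\newcommand{\op}[2]{|#1\rangle\langle#2|}

\title{Model Checking Quantum Continuous-Time Markov Chains\\
against Time-Bounded STL:\\
A Short Proof under Schanuel's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Xu, Mei, Guan and Yu showed that, if Schanuel's conjecture holds, then signal
temporal logic (STL) with bounded time intervals is decidable over quantum
continuous-time Markov chains with algebraic data. We give a short,
self-contained proof of this theorem. The conjecture is applied once, together
with B\'ezout's identity in one variable: if an exponential polynomial $h$
vanishes at a transcendental simple root $\tau$ of another one, $g$, then there
is an identity $uh=vg$ with $u(\tau)\ne0$. Searching for such identities gives
an exact sign test. Taylor's formula, compactness and interval operations do the
rest. The procedure neither factors multivariate polynomials nor computes a
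basis of the exponents, and it solves each occurrence of an atomic proposition
once.
\end{abstract}

\section{Introduction}

A quantum system in contact with a memoryless environment is described by a
density operator $\rho(t)$ that obeys a linear differential equation,
Lindblad's master equation~\cite{Lin76,GKS76}. Requirements on such a system
often involve timing: for instance, one probability should dominate another
until a third reaches a threshold, and this should happen before a deadline.
Model checking asks for an algorithm that decides requirements of this kind.

For classical continuous-time Markov chains, exact model checking goes back to
Aziz et al.~\cite{ASSB00}, and a linear-time logic on the trajectory of
distributions was treated by Guan and Yu~\cite{GY20}. Xu, Mei, Guan and
Yu~\cite{XMGY21} introduced quantum continuous-time Markov chains (QCTMCs).
Their main theorem says that, under Schanuel's conjecture, signal temporal
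logic (STL) with bounded time intervals is decidable over QCTMCs with algebraic
data. Later work considers a branching-time logic~\cite{XMGDY22} and a sampling
procedure for time-bounded repeated reachability~\cite{JFXDL23}; the latter
builds on the root isolation algorithm of~\cite{XMGY21}.

The difficulty in the theorem lies in exact coincidences. A signal may touch a
threshold without crossing it, two signals may switch at the same instant, or
one may switch exactly one time unit after another. Approximation alone cannot
confirm any of these. The proof in~\cite{XMGY21} therefore begins with an
algebraic normalisation. It computes a primitive element and a basis for the
exponents of a signal, rewrites the signal as a multivariate polynomial, and
factors it. Univariate factors are treated by classical methods, and the others
by a recursive subdivision algorithm. The termination of that algorithm, and of
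a final refinement step, rests on a proposition of Chonev, Ouaknine and
Worrell~\cite[Proposition~5]{COW16} about common roots of coprime exponential
polynomials. Two more matters need attention on this route. Irreducible factors
of a real-valued function need not be real-valued, which leads to three types
of factors in~\cite{COW16}. Also, the until operator requires a root to be
compared with a \emph{translate} of another root. This comparison is implicit
in~\cite{XMGY21} and is a separate lemma in~\cite[Lemma~3]{GY20}.
Alternatively, the theorem can be derived from the conditional decidability of
the real exponential field with restricted sine and cosine. That is a much
deeper result, which extends~\cite{MW96} and is attributed to Macintyre and
Wilkie (see~\cite[Section~1]{COW16}).

We prove the theorem of~\cite{XMGY21}, under the same conjecture, with no
normalisation of the signals. Every root of a nonzero analytic function is a
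\emph{simple} root of the function itself or of one of its derivatives, so it
is enough to determine signs at simple roots. This simplifies the proof in
three places.
\begin{enumerate}
  \item The algebraic preprocessing and the coprimality arguments are replaced
  by one existence statement, Lemma~\ref{lem:identity}, proved directly from
  the conjecture. The algorithm only has to check an identity $uh=vg$ by
  multiplying out and collecting terms.
  \item Root isolation becomes a compactness argument that treats all
  multiplicities alike (Lemma~\ref{lem:roots}).
  \item Translated roots need no argument of their own. We admit exponents
  $\alpha t+\beta$ in place of $\alpha t$, so our class of functions is closed
  under translation.
\end{enumerate}
Besides the conjecture, we use only the Lindemann--Weierstrass theorem, exact
computation with algebraic numbers, and textbook algebra and calculus. The
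procedure relies on exhaustive search and is not meant to compete with that
of~\cite{XMGY21} in speed.

Several ingredients are borrowed. The count of transcendence degrees in
Lemma~\ref{lem:identity} is that of~\cite[Proposition~5]{COW16}. For exponents
without constant term, the lemma can be deduced from that proposition, or from
the conditional divisibility results of Fischler and
Rivoal~\cite[Section~4]{FR25}. Representing a number as a nonsingular solution,
and running a numerical and a symbolic test side by side with termination
guaranteed by Schanuel's conjecture, is the scheme of Richardson's more general
zero test~\cite{Ric97}. Derivatives are used to locate roots by Collins and
Loos~\cite{CL76} and by Strzebo\'nski~\cite{Str08}. The interval operations for
STL come from Maler and Nickovic~\cite{MN04} and are also used
in~\cite{XMGY21}. Our contribution is the short route through these ideas.

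\paragraph{Organisation}
Section~\ref{S2} collects the background. Sections~\ref{S3} and~\ref{S4} recall
the model and the logic. The proof occupies Section~\ref{S5}, on atomic
propositions, and Section~\ref{S6}, on arbitrary formulas. Section~\ref{S7}
closes with some remarks. A running example illustrates the steps; the proof
does not depend on it.

\section{Preliminaries}\label{S2}

\subsection{Number Theory}

We write $\A\subset\mathbb{C}$ for the field of algebraic numbers. In the usual
encoding, its elements can be enumerated, approximated and tested for equality,
real ones can be compared, and arithmetic, conjugation and finding the roots of
univariate polynomials are effective~\cite{Coh93}.

\begin{theorem}[Lindemann--Weierstrass {\cite[Theorem~1.4]{Bak75}}]\label{thm:LW}
If $\lambda_1,\dots,\lambda_m\in\A$ are distinct, then
$\e^{\lambda_1},\dots,\e^{\lambda_m}$ are linearly independent over $\A$.
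\end{theorem}

\begin{conjecture}[Schanuel, see~\cite{Lan66}]\label{conj:S}
If $z_1,\dots,z_n\in\mathbb{C}$ are linearly independent over $\Q$, then the
transcendence degree of $\Q(z_1,\dots,z_n,\e^{z_1},\dots,\e^{z_n})$ over $\Q$
is at least $n$.
\end{conjecture}

\subsection{Exponential Polynomials}

Let $\E$ be the ring of all functions
\begin{equation}\label{eq:EP}
  f(t)=\sum_{j=1}^m p_j(t)\,\e^{\ell_j(t)},
  \qquad p_j,\ell_j\in\A[t],\quad \deg\ell_j\le1 .
\end{equation}
These functions are entire, so $\E$ is an integral domain. It is effectively
closed under differentiation, under conjugation $f\mapsto\bar f$ of all
coefficients of the $p_j$ and $\ell_j$, and under translation
$f(t)\mapsto f(t+c)$ by $c\in\A$. It also contains the constants $f(c)$ for
$c\in\A$. We call $f$ \emph{real} if $f=\bar f$, that is, if
$f(\R)\subseteq\R$. Two routine facts hold unconditionally.

\begin{description}
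  \item[(E1)] \emph{Equality in $\E$ is decidable.} Collect terms
  in~\eqref{eq:EP} until the $\ell_j$ are distinct and the $p_j$ are nonzero.
  Suppose that a term remains. For all but finitely many $c\in\Q$, the
  $\ell_j(c)$ are distinct and the $p_j(c)$ are nonzero, so $f(c)\ne0$ by
  Theorem~\ref{thm:LW}. Hence $f=0$ exactly when no term remains. In
  particular, we can decide whether $f$ is real, and whether $f(c)=0$ for a
  given $c\in\A$.

  \item[(E2)] \emph{Strict inequalities are semi-decidable.} If a number $\tau$
  can be approximated to any precision, so can $f(\tau)$. If $f$ is real and
  $\J$ is a compact interval with algebraic endpoints, then a termwise bound
  for $|f'|$ on $\J$ and a fine grid give $\min_\J f$ to any precision. So the
  statements ``$f(\tau)\ne0$'' and ``$f>0$ on $\J$'' can be confirmed in finite
  time whenever they are true.
\end{description}

\section{Quantum Continuous-Time Markov Chain}\label{S3}

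\begin{definition}[\cite{XMGY21}]\label{def:QCTMC}
Let $S$ be a finite set of classical states, $\mathcal{C}$ the space with
orthonormal basis $\{\ket{s}:s\in S\}$, and $\h$ a finite-dimensional Hilbert
space. A \emph{QCTMC} on $\mathcal{C}\otimes\h$ is given by a Hermitian matrix
$\HH$, finitely many matrices $\LL_j$, and an initial density operator
$\rho(0)$ (a positive semidefinite matrix of trace one), all with entries in
$\A$. Its state evolves by
\begin{equation}\label{eq:Lindblad}
  \rho'=\Lin(\rho):=-\imath(\HH\rho-\rho\HH)
  +\sum_j\Bigl(\LL_j\rho\LL_j^\dag-\tfrac12\LL_j^\dag\LL_j\rho
  -\tfrac12\rho\LL_j^\dag\LL_j\Bigr).
\end{equation}
The probability of $s\in S$ at time $t$ is $x_s(t)=\tr(\PP_s\rho(t))$, where
$\PP_s=\op{s}{s}\otimes\mathbf{I}$. We put $\x=(x_s)_{s\in S}$.
\end{definition}

The following standard observation is all that we need from the model.

\begin{lemma}\label{lem:signal}
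Each $x_s$ is a real element of $\E$ and can be computed from the QCTMC.
\end{lemma}
\begin{proof}
We have $\rho(t)=\exp(t\Lin)\rho(0)$, and the linear map $\Lin$ has a matrix
over $\A$. Its Jordan decomposition is computable over $\A$, and expresses every
entry of $\rho(t)$ as an $\A$-linear combination of functions
$t^k\e^{\alpha t}$ with $\alpha\in\A$. Since $\Lin$ preserves Hermitian
matrices, $\rho(t)$ is Hermitian for all $t\in\R$, and so $x_s(t)\in\R$.
\end{proof}

\begin{example}[Cascade decay]\label{ex1}
Take $S=\{0,1,2\}$, $\dim\h=1$, $\HH=0$, $\LL_1=\sqrt2\,\op{1}{0}$,
$\LL_2=\op{2}{1}$ and $\rho(0)=\op{0}{0}$. Then
$x_0=\e^{-2t}$, $x_1=2\e^{-t}-2\e^{-2t}$ and $x_2=(1-\e^{-t})^2$. \qed
\end{example}

\section{Signal Temporal Logic}\label{S4}

Intervals may be open, closed or half-open, and may consist of a single point.

\begin{definition}[\cite{MN04,XMGY21}]\label{def:STL}
STL formulas are generated by
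\[
  \phi::=\Phi\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\phi_1\until{\I}\phi_2 .
\]
An atomic proposition $\Phi$ has the form $p(\x)\in\II$, with $p$ a polynomial
over $\Q$ and $\II$ an interval whose endpoints are rational or infinite. A
time interval $\I\subset[0,\infty)$ is nonempty and bounded, and has algebraic
(for instance, rational) endpoints. For $t\ge0$, the Boolean connectives have
their usual meaning, and
\begin{itemize}
  \item $\rho(t)\models\Phi$ if $p(\x(t))\in\II$;
  \item $\rho(t)\models\phi_1\until{\I}\phi_2$ if, for some $d\in\I$, we have
  $\rho(t+d)\models\phi_2$ and $\rho(t')\models\phi_1$ for all $t'\in[t,t+d)$.
\end{itemize}
\end{definition}

The model checking problem is to decide whether $\rho(0)\models\phi$. We will
compute the whole \emph{solution set}
\[
  \Sol_T(\phi)=\{t\in[0,T]:\rho(t)\models\phi\},
\]
where, from now on, $T\ge0$ is a given real algebraic number.

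\begin{example}\label{ex2}
For the chain of Example~\ref{ex1}, let $\Phi_1\equiv x_0-x_2>0$,
$\Phi_2\equiv x_1\ge\frac12$ and $\phi\equiv\Phi_1\until{[0,1]}\Phi_2$. The
relevant functions are
\[
  f_1=x_0-x_2=2\e^{-t}-1,\qquad
  f_2=x_1-\tfrac12=-\tfrac12(2\e^{-t}-1)^2 .
\]
So $\Phi_2$ holds only at the tangential root $\ln2$ of $f_2$, which is the very
instant at which $\Phi_1$ ceases to hold. An algorithm has to recognise both
coincidences. \qed
\end{example}

\section{Solving Atomic Propositions}\label{S5}

We begin with the only step that appeals to the conjecture directly.

\begin{lemma}\label{lem:identity}
Assume Conjecture~\ref{conj:S}. Let $g,h\in\E$, and let $\tau$ be a
transcendental number with $g(\tau)=h(\tau)=0$ and $g'(\tau)\ne0$. Then there
are $u,v\in\E$ such that
\[
  uh=vg\qquad\text{and}\qquad u(\tau)\ne0 .
\]
\end{lemma}
\begin{proof}
The exponents occurring in $g$ and $h$ generate an additive subgroup of $\A[t]$
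that is finitely generated and torsion-free, hence free. Let
$\ell_1,\dots,\ell_n$ be a basis of it, and put $y_0=t$ and $y_i=\e^{\ell_i}$
for $1\le i\le n$. Multiplying both $g$ and $h$ by a power of $y_1\cdots y_n$
affects neither the hypothesis nor the conclusion, so we may assume that
$g,h\in\A[y_0,\dots,y_n]$.

A nontrivial rational combination of the $\ell_i$ is a nonzero element of
$\A[t]$, and so does not vanish at the transcendental number $\tau$. Thus
$\ell_1(\tau),\dots,\ell_n(\tau)$ are linearly independent over $\Q$. These
numbers and their exponentials lie in the field
$\A(y_0(\tau),\dots,y_n(\tau))$. By Conjecture~\ref{conj:S}, some $n$ of the
$n+1$ numbers $y_i(\tau)$ are therefore algebraically independent over $\A$.
Let $R\subseteq\E$ be the $\A$-algebra generated by the corresponding $n$
functions, and let $y$ be the remaining function. Then \emph{no nonzero element
of $R$ vanishes at $\tau$}.

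Write $g=G(y)$ and $h=H(y)$ with $G,H\in R[Y]$, where $G\ne0$ because $g\ne0$.
Reduce $H/G$ to lowest terms $V/U$ over the fraction field of $R$, and apply
B\'ezout's identity to $U$ and $V$. After clearing denominators, we have
$U,V,P,Q\in R[Y]$ with
\[
  UH=VG\qquad\text{and}\qquad PU+QV\in R\setminus\{0\}.
\]
Put $u=U(y)$ and $v=V(y)$. The first relation gives $uh=vg$, and the second
shows that $u(\tau)$ and $v(\tau)$ are not both zero. Differentiating $uh=vg$
at $\tau$ gives $u(\tau)h'(\tau)=v(\tau)g'(\tau)$. Since $g'(\tau)\ne0$, the
equality $u(\tau)=0$ would force $v(\tau)=0$. Hence $u(\tau)\ne0$.
\end{proof}

The algorithm never constructs the basis or the ring $R$. It uses only the
existence of $u$ and $v$. To exploit this, we represent time instants as simple
roots.

\begin{definition}\label{def:name}
A \emph{name} is a triple $(g,a,b)$, where $g\in\E$ is real, $a<b$ are real
algebraic numbers, $g(a)<0<g(b)$, and $g'>0$ on $[a,b]$. It denotes the unique
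root $\tau$ of $g$ in $[a,b]$. A number given by a name is called \emph{named}.
\end{definition}

By (E1) and (E2), the names can be effectively enumerated. A named number can
be approximated to any precision, by searching $[a,b]$ for close rationals
$a'<b'$ with $g(a')<0<g(b')$. Every real algebraic $c$ has the name
$(t-c,\,c-1,\,c+1)$. Moreover,
\begin{equation}\label{eq:shift}
  \text{if $(g,a,b)$ names $\tau$, then $(g(t+c),\,a-c,\,b-c)$ names $\tau-c$.}
\end{equation}

\begin{lemma}\label{lem:sign}
Assume Conjecture~\ref{conj:S}. Given a real $h\in\E$ and a named number
$\tau$, one can decide whether $h(\tau)$ is negative, zero or positive. One can
also compare any two named numbers.
\end{lemma}
\begin{proof}
Let $(g,a,b)$ be the name of $\tau$. Using (E1) and (E2), search in parallel
for
\begin{enumerate}
  \item an approximation of $h(\tau)$ that separates it from $0$;
  \item a real algebraic $c\in[a,b]$ with $g(c)=h(c)=0$;
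  \item a pair $u,v\in\E$ with $uh=vg$, together with an approximation of
  $u(\tau)$ that separates it from $0$.
\end{enumerate}
Success of the first search gives the sign. Success of either of the others
proves $h(\tau)=0$: in the second, $c=\tau$, and in the third,
$u(\tau)h(\tau)=v(\tau)g(\tau)=0$. If $h(\tau)\ne0$, the first search succeeds.
If $h(\tau)=0$, the second succeeds when $\tau$ is algebraic, and the third
succeeds when $\tau$ is transcendental, by Lemma~\ref{lem:identity}.

To compare a named number $\sigma$ with $\tau$, compute the signs of $t-a$,
$t-b$ and $g$ at $\sigma$. The first two settle the matter if
$\sigma\notin[a,b]$. Otherwise $\sigma-\tau$ has the sign of $g(\sigma)$.
\end{proof}

With signs available, the roots of a function are found by compactness.

\begin{lemma}\label{lem:roots}
Assume Conjecture~\ref{conj:S}. A nonzero real $f\in\E$ has finitely many roots
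in $[0,T]$, and names for all of them can be computed.
\end{lemma}
\begin{proof}
Call $(\J,\tau,k)$ a \emph{chart} if $\J$ is a compact rational interval,
$\tau\in\J$ is named, $k\ge0$, and
\[
  f^{(j)}(\tau)=0\ \text{ for }0\le j<k,\qquad
  f^{(k)}\text{ has no root in }\J .
\]
For each $t\in\J$, Taylor's formula then gives
$f(t)=f^{(k)}(\xi)(t-\tau)^k/k!$ for some $\xi\in\J$. So $f$ has no root in
$\J$ if $k=0$, and has the single root $\tau$ in $\J$ if $k\ge1$. By (E2) and
Lemma~\ref{lem:sign}, the charts can be effectively enumerated.

Every $r\in\R$ is interior to the interval of some chart. Indeed, $f$ is
analytic and nonzero, so there is a least $k$ with $f^{(k)}(r)\ne0$. Choose
rationals $a<r<b$ such that $f^{(k)}$ has no root in $\J=[a,b]$. If $k=0$, take
$\tau=a$. If $k\ge1$, take $\tau=r$, which is named by $(\pm f^{(k-1)},a,b)$
for the appropriate sign.

By compactness, finitely many charts cover $[0,T]$. Enumerate charts until
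their intervals cover $[0,T]$, and output the numbers $\tau$ of those charts
that have $k\ge1$ and $\tau\in[0,T]$.
\end{proof}

\begin{example}\label{ex3}
In Example~\ref{ex2}, put $g=-f_2'=2\e^{-t}-4\e^{-2t}$. Then $(g,0,1)$ names
$\tau=\ln2$. The identities
\[
  2\e^{-t}f_1=-g,\qquad 4\e^{-t}f_2=f_1g,\qquad f_2'=-g
\]
certify that $f_1(\tau)=f_2(\tau)=f_2'(\tau)=0$. The single chart
$([0,1],\tau,2)$ shows that $f_2$ has no other root in $[0,1]$. \qed
\end{example}

A \emph{named set} is a finite union of bounded intervals with named endpoints.
It is given by listing the intervals and saying which endpoints belong to them.

\begin{lemma}\label{lem:atom}
Assume Conjecture~\ref{conj:S}. For every atomic proposition $\Phi$, the set
$\Sol_T(\Phi)$ is a named set and can be computed.
\end{lemma}
\begin{proof}
Let $\Phi\equiv p(\x)\in\II$. Its truth at time $t$ is determined by the signs
of the functions $p(\x(t))-c$, where $c$ ranges over the finite endpoints of
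$\II$. These are real elements of $\E$ by Lemma~\ref{lem:signal}. Use (E1) to
see which of them are nonzero, find the roots of those in $[0,T]$ by
Lemma~\ref{lem:roots}, add the points $0$ and $T$, and sort the list by
Lemma~\ref{lem:sign}. The truth of $\Phi$ is constant on each open gap between
consecutive distinct points. It remains to evaluate $\Phi$, by
Lemma~\ref{lem:sign}, at each listed point and at one rational number in each
gap.
\end{proof}

\section{Checking STL Formulas}\label{S6}

The solution sets of Boolean combinations are
\begin{equation}\label{eq:bool}
  \Sol_T(\neg\phi)=[0,T]\setminus\Sol_T(\phi),\qquad
  \Sol_T(\phi_1\wedge\phi_2)=\Sol_T(\phi_1)\cap\Sol_T(\phi_2).
\end{equation}
For the until operator we use the backward shift of~\cite{MN04}, adapted to the
endpoint conventions of Definition~\ref{def:STL}. Write
$X-\I=\{t-d:t\in X,\ d\in\I\}$, and let $\overline{\J}$ be the closure of $\J$.

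\begin{lemma}\label{lem:until}
Let $T'=T+\sup\I$, $A=\Sol_{T'}(\phi_1)$ and $B=\Sol_{T'}(\phi_2)$. Put $B_0=B$
if $0\in\I$, and $B_0=\emptyset$ otherwise. Then
\begin{equation}\label{eq:until}
  \Sol_T(\phi_1\until{\I}\phi_2)=[0,T]\cap\Bigl(B_0\cup\bigcup_{\J}
  \bigl[\J\cap\bigl((B\cap\overline{\J})-\I\bigr)\bigr]\Bigr),
\end{equation}
where $\J$ ranges over the connected components of $A$.
\end{lemma}
\begin{proof}
Let $t\in[0,T]$. Since $t+d\le T'$ for all $d\in\I$, the until formula holds at
$t$ exactly when some $d\in\I$ satisfies $[t,t+d)\subseteq A$ and $t+d\in B$.
The value $d=0$ is such a witness exactly when $t\in B_0$. For a witness $d>0$,
the interval $[t,t+d)$ lies in one component $\J$ of $A$, so $t\in\J$ and
$t+d\in B\cap\overline{\J}$. Conversely, if $t\in\J$ and
$t+d\in B\cap\overline{\J}$ with $d\in\I$, then $[t,t+d)\subseteq\J$, so $d$ is
a witness.
\end{proof}

\begin{example}
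For the formula $\phi$ of Example~\ref{ex2} and $T=0$, we have $T'=1$,
$A=[0,\ln2)$ and $B=\{\ln2\}$. The only component is $\J=A$, and
$(B\cap\overline{\J})-[0,1]=[\ln2-1,\ln2]$. Both this interval and $\J$ contain
$0$, so $\rho(0)\models\phi$. \qed
\end{example}

We can now prove the main theorem of~\cite{XMGY21}.

\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{conj:S}. Given a QCTMC with algebraic data
(Definition~\ref{def:QCTMC}) and an STL formula $\phi$ with bounded time
intervals (Definition~\ref{def:STL}), it is decidable whether
$\rho(0)\models\phi$. More generally, $\Sol_T(\phi)$ is a computable named set.
The computation calls Lemma~\ref{lem:atom} once for each occurrence of an
atomic proposition, and applies~\eqref{eq:bool} or~\eqref{eq:until} once for
each connective.
\end{theorem}
\begin{proof}
Named numbers can be compared by Lemma~\ref{lem:sign}. Hence unions,
intersections, set differences, closures and connected components of named sets
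are computable named sets. If $X$ is a named set and $\I$ is a time interval,
then $X-\I$ is a computable named set as well. Indeed, for a nonempty bounded
interval $K$, the set $K-\I$ is the interval from $\inf K-\sup\I$ to
$\sup K-\inf\I$, and it contains an endpoint exactly when $K$ and $\I$ contain
the two endpoints from which it is formed. If the endpoints of $K$ are named,
then~\eqref{eq:shift} names the new ones.

Now argue by induction on $\phi$, for all $T$ simultaneously. Atomic
propositions are covered by Lemma~\ref{lem:atom}, and the connectives
by~\eqref{eq:bool} and~\eqref{eq:until}. Each node of the parse tree is visited
once, with a single value of $T$, which gives the stated count. Finally,
$\rho(0)\models\phi$ if and only if $\Sol_0(\phi)$ is nonempty.
\end{proof}

\section{Concluding Remarks}\label{S7}

Under Schanuel's conjecture, time-bounded STL model checking of QCTMCs with
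algebraic data comes down to a sign test at simple roots. The conjecture is
needed only for the termination of that test, so every answer that the
procedure returns is correct unconditionally. As in~\cite{XMGY21}, the number
of calls to the routine for atomic propositions is linear in the size of the
formula. This count does not bound the cost of a call or of the interval
operations.

Two questions are not addressed by our proof:
\begin{itemize}
  \item whether the running time can be bounded explicitly, which for our
  procedure would require lower bounds on the nonzero values $h(\tau)$ and
  $u(\tau)$ in Lemma~\ref{lem:sign};
  \item for which chains unbounded time intervals can be allowed, since the
  compactness argument of Lemma~\ref{lem:roots} does not apply to them.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ASSB00}
A.~Aziz, K.~Sanwal, V.~Singhal, and R.~Brayton.
Model-checking continuous-time Markov chains.
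\emph{ACM Transactions on Computational Logic}, 1(1):162--170, 2000.

\bibitem{Bak75}
A.~Baker.
\emph{Transcendental Number Theory}.
Cambridge University Press, 1975.

\bibitem{COW16}
V.~Chonev, J.~Ouaknine, and J.~Worrell.
On the Skolem problem for continuous linear dynamical systems.
In \emph{Proc.\ ICALP 2016}, LIPIcs 55, article 100, 2016. arXiv:1506.00695.

\bibitem{Coh93}
H.~Cohen.
\emph{A Course in Computational Algebraic Number Theory}.
Springer, 1993.

\bibitem{CL76}
G.~E. Collins and R.~Loos.
Polynomial real root isolation by differentiation.
In \emph{Proc.\ SYMSAC 1976}, pages 15--25. ACM, 1976.

\bibitem{FR25}
S.~Fischler and T.~Rivoal.
Zeros of $E$-functions and of exponential polynomials defined over
$\overline{\mathbb{Q}}$.
arXiv:2503.20345, 2025.

\bibitem{GKS76}
V.~Gorini, A.~Kossakowski, and E.~C.~G. Sudarshan.
Completely positive dynamical semigroups of $N$-level systems.
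\emph{Journal of Mathematical Physics}, 17(5):821--825, 1976.

\bibitem{GY20}
J.~Guan and N.~Yu.
A probabilistic logic for verifying continuous-time Markov chains.
arXiv:2004.08059, 2020.

\bibitem{JFXDL23}
H.~Jiang, J.~Fu, M.~Xu, Y.~Deng, and Z.-B. Li.
A sample-driven solving procedure for the repeated reachability of quantum
CTMCs.
arXiv:2310.11882, 2023.

\bibitem{Lan66}
S.~Lang.
\emph{Introduction to Transcendental Numbers}.
Addison-Wesley, 1966.

\bibitem{Lin76}
G.~Lindblad.
On the generators of quantum dynamical semigroups.
\emph{Communications in Mathematical Physics}, 48(2):119--130, 1976.

\bibitem{MW96}
A.~Macintyre and A.~J. Wilkie.
On the decidability of the real exponential field.
In \emph{Kreiseliana: About and Around Georg Kreisel}, pages 441--467.
A~K~Peters, 1996.

\bibitem{MN04}
O.~Maler and D.~Nickovic.
Monitoring temporal properties of continuous signals.
In \emph{Proc.\ FORMATS/FTRTFT 2004}, LNCS 3253, pages 152--166. Springer, 2004.

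\bibitem{Ric97}
D.~Richardson.
How to recognize zero.
\emph{Journal of Symbolic Computation}, 24(6):627--645, 1997.

\bibitem{Str08}
A.~Strzebo\'nski.
Real root isolation for exp-log functions.
In \emph{Proc.\ ISSAC 2008}. ACM, 2008.

\bibitem{XMGDY22}
M.~Xu, J.~Mei, J.~Guan, Y.~Deng, and N.~Yu.
Checking continuous stochastic logic against quantum continuous-time Markov
chains.
arXiv:2202.05412, 2022.

\bibitem{XMGY21}
M.~Xu, J.~Mei, J.~Guan, and N.~Yu.
Model checking quantum continuous-time Markov chains.
arXiv:2105.00382, 2021.

\end{thebibliography}

\end{document}
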